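# Exact Upscaling: Which Wider Networks Train Like a Narrow One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. (2026a) proved that duplicating all neurons of a layer equally often, and rescaling hyperparameters as in μP, preserves a network's training trajectory under any homogeneous entrywise optimizer. We extend this theorem and prove a converse. The extension covers the same architectures, arbitrary larger widths, a larger family of weights, and optimizers that are neither homogeneous nor entrywise. The converse shows that the extended construction is complete for multi-layer perceptrons of any depth with sigmoid, tanh, SiLU or tanh-form GELU activation. Two such networks without dead neurons follow the same SGD trajectory on all data if and only if they are lifts of one network and their learning rates are related by μP. No genericity of the weights is assumed. Otherwise, almost every data sequence separates them within a number of steps linear in the number of neurons, and this order is optimal.

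## 1 Introduction

A trained small network is a natural starting point for a larger one. The classical requirement is that the enlarged network compute the same function (Chen et al., 2016). Ma et al. (2026a) introduced the stronger requirement of *dynamic equivalence*: the two networks should compute the same function at every later training step. Their upscaling method builds an equivalent wide model and then perturbs it.

Their main result (Theorem 2.5, formally Theorems C.5 and C.8) supplies one equivalent model. It requires integer width ratios, duplicated weights, and an entrywise optimizer with a homogeneous update function. It does not say whether these restrictions are needed, or whether other weights and learning rates would also work.

> This paper enlarges the construction and proves that, for deep multi-layer perceptrons (MLPs) with standard smooth activations and no dead neurons, it accounts for every dynamically equivalent pair.

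The **first contribution** (Section 2) removes the three restrictions. We give each neuron a mass and widen by *lifts*, which add to the duplicated weights any matrix whose blocks have zero row and column means. Lifts preserve training for all Tensor Program architectures and for a class of optimizers that includes Muon, Shampoo and every entrywise rule. The row and column conditions appear in Joudaki et al. (2026), and the proof is a short induction.

The **second contribution** (Section 3.1) is our main result, the converse for MLPs. The two networks may have arbitrary depths, widths, weights and layer-wise learning rates. We assume no correspondence between their neurons. It is recovered from the equality of their outputs during training.

The **third contribution** (Section 3.2) is a set of consequences for upscaling:

1. For a base model with distinct neurons and one learning rate per layer, integer width ratios and the μP learning rates are necessary at finite width.
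2. We determine exactly which Gaussian perturbations move a widened model off the base trajectory.
3. The number of steps needed to separate inequivalent networks is linear in the number of neurons in the worst case.

Appendix A compares these results with earlier work.

**Notation.** A width axis is a finite set of neurons with *masses* $\mu_i>0$ that sum to one. Input and output coordinates each have mass one. Vectors lie in $L^2(\mu)$, and an array $W$ acts by
$$(Wx)_i=\sum_j\mu_jW_{ij}x_j.$$
Products are compositions of these operators, and the adjoint $W^*$ is the transposed array. Uniform masses give the "scaled" convention of Ma et al. (2026a). The superscript $\uparrow$ marks the wider model.

## 2 Equivalent models of arbitrary widths

We begin with MLPs and stochastic gradient descent (SGD), and then enlarge the classes of optimizers and architectures.

### 2.1 Warm-up: lifts of an MLP

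A *weighted MLP* of depth $L\ge2$ maps $x^{(0)}=\xi$ to $f(\xi)=h^{(L)}$ by
$$h^{(\ell)}=W^{(\ell)}x^{(\ell-1)}+b^{(\ell)},\qquad x^{(\ell)}=\phi(h^{(\ell)}).\tag{1}$$
Layers $1,\dots,L-1$ are hidden. For the loss $\mathcal L=\frac12|f(\xi)-y|^2$, put $r=f(\xi)-y$ and
$$\delta^{(L)}=r,\qquad \delta^{(\ell-1)}=\phi'(h^{(\ell-1)})\odot (W^{(\ell)})^*\delta^{(\ell)}.\tag{2}$$
Then $\partial\mathcal L/\partial W_{ij}=\mu_i\mu_j\delta_ix_j$ and $\partial\mathcal L/\partial b_i=\mu_i\delta_i$. On a data sequence $(\xi_t,y_t)$, SGD with momentum $\beta\in[0,1)$ is
$$W_{ij,t+1}=W_{ij,t}-\gamma_\ell\sum_{u\le t}\beta^{t-u}\delta_{i,u}x_{j,u},\qquad b_{i,t+1}=b_{i,t}-\gamma^b_\ell\sum_{u\le t}\beta^{t-u}\delta_{i,u},\tag{3}$$
for $i$ in layer $\ell$. We call $\gamma_\ell>0$ and $\gamma_\ell^b\ge0$ the *base rates*. Taking $b=0$ and $\gamma^b=0$ gives a bias-free MLP.

This is an ordinary MLP with weights $V_{ij}=\mu_jW_{ij}$, trained with the learning rates
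$$\gamma_\ell\,\mu_j/\mu_i\ \text{ for }V_{ij},\qquad \gamma^b_\ell/\mu_i\ \text{ for }b_i.\tag{4}$$
In particular, every ordinary MLP with layer-wise learning rates has this form with uniform masses.

**Definition 2.1 (Lift).** On each width axis, let $\nu$ map wide neurons to base neurons so that the masses in each fibre $\nu^{-1}(i)$ sum to $\mu_i$. On input and output coordinates, $\nu$ is the identity. The map $Ux=x\circ\nu$ satisfies $U^*U=I$. The *duplicates* of a scalar $c$, a vector $x$ and a matrix $W$ are $c$, $Ux$ and $UWU^*=(W_{\nu(i)\nu(j)})_{ij}$.

The wide model is a *lift* of the base model if its scalar and vector weights are duplicates and each matrix weight satisfies
$$W^\uparrow U=UW,\qquad (W^\uparrow)^*U=UW^*.\tag{5}$$
We call $Z=W^\uparrow-UWU^*$ the *remainder*.

Condition (5) says that every row and every column of each block $\nu^{-1}(i)\times\nu^{-1}(j)$ has weighted mean $W_{ij}$. For the input and output weights of an MLP it forces $Z=0$.

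**Proposition 2.2 (Lifts of MLPs trained with SGD).** *If a weighted MLP and a lift of it are trained by (3) with the same data, momentum and base rates, they compute the same function at every step.*

*Proof.* The first identity in (5) gives $h^{\uparrow(\ell)}=Uh^{(\ell)}$ by induction on $\ell$, so the outputs and residuals agree. The second gives $\delta^{\uparrow(\ell)}=U\delta^{(\ell)}$ by downward induction. Each wide update is therefore the duplicate of the base update, which preserves the lift relation. ∎

### 2.2 Extension to non-entrywise optimizers

The *normalized gradients* of a scalar, a vector and a matrix are
$$\nabla_c=\frac{\partial\mathcal L}{\partial c},\qquad(\nabla_x)_i=\frac1{\mu_i}\frac{\partial\mathcal L}{\partial x_i},\qquad(\nabla_W)_{ij}=\frac1{\mu_i\mu_j}\frac{\partial\mathcal L}{\partial W_{ij}}.$$

**Definition 2.3 (Admissible optimizer).** An optimizer is *admissible* if it updates each weight tensor by $\theta_{t+1}=a_t\theta_t-Q_t$. Here $a_t$ is a prescribed number, which may depend on the tensor. The term $Q_t$ is computed from the current and past weights and normalized gradients of all tensors by a fixed finite sequence of these operations:

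1. applying any function entrywise, with scalars and vectors broadcast along missing axes;
2. taking a weighted average or a maximum over an index;
3. taking an adjoint, a product $AB$ or $Ax$, or an operator norm;
4. forming $F(A)B$, where $A$ is self-adjoint and $F:\mathbb R\to\mathbb R$ is any function.

The optimizer is *gradient-based* if $Q_t$ does not use the matrix weights as arguments.

Operation 1 gives every entrywise optimizer, homogeneous or not. Operation 2 adds factored second moments and clipping by the global normalized gradient norm. Operations 3 and 4 give Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024), with exact or Newton–Schulz orthogonalization. All of these are gradient-based when weight decay is decoupled.

### 2.3 Extension to general architectures

We use the NE⊗OR⊤ programs of Yang and Littwin (2023), with each uniform average replaced by a weighted one. Appendix B gives the definition and the proof of the next theorem.

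**Theorem 2.4 (Dynamic equivalence of lifts).** *Consider an architecture given by a weighted program. Train a base model and a lift of it with the same data, loss and admissible optimizer. Suppose that the optimizer is gradient-based or that all remainders are zero. Then at every step $t$ the wide model is a lift of the base model, with remainders $a_0\cdots a_{t-1}Z$, and the two compute the same function.*

**Connection to μP.** Take an entrywise optimizer that is homogeneous of degree $m$, with base constants $\gamma,\varepsilon,\lambda$. The gradient of $V_{ij}=\mu_jW_{ij}$ is $\mu_i(\nabla_W)_{ij}$. So $V_{ij}$ has learning rate $\gamma\mu_j\mu_i^{-m}$, stabilizer $\varepsilon\mu_i$ and coupled weight decay $\lambda\mu_i/\mu_j$. For vector weights, replace $\mu_j$ by one. With uniform masses these are the μP scalings in Table 2 of Ma et al. (2026a). Their theorem is the case of uniform masses, $Z=0$ and such an optimizer.

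**Arbitrary widths.** To pass from width $n$ to any $N\ge n$, choose positive integers $k_i$ with sum $N$ and give neuron $i$ exactly $k_i$ copies of mass $1/(nk_i)$. Unequal masses make the learning rates depend on the neuron. They also put fixed weights into averages such as those in layer normalization. Corollary 3.3 shows that layer-wise rates cannot achieve the same effect.

## 3 Classification of equivalent MLPs

### 3.1 The converse theorem

Let $\sigma(z)=1/(1+e^{-z})$, and let $p$ be an odd real polynomial with $p'>0$ on $\mathbb R$. We consider the activations
$$\phi(z)=\sigma(p(z)),\qquad \phi(z)=z\,\sigma(p(z)),\qquad \phi(z)=\tanh(p(z)/2),\tag{6}$$
which we call the *sigmoid*, *gated* and *tanh* types. The gated type includes SiLU, with $p(z)=z$. It also includes the form of GELU used in GPT-2, with $p(z)=2\sqrt{2/\pi}\,(z+0.044715z^3)$.

For the tanh type, one may *flip* a hidden neuron by negating its bias and its incoming and outgoing weights. This preserves the function and commutes with training.

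**Definition 3.1 (Live network).** A weighted MLP is *live by step $t_0$* if, for each hidden neuron $i$, neither $\nabla_\xi h_i$ nor $\delta_i$ vanishes identically over all $\xi$, all $r$ and all weights reachable in $t_0$ steps of (3). It is *live* if this holds for some $t_0$.

This excludes only dead neurons: those that never depend on the input or never receive a gradient, whatever the data.

**Theorem 3.2 (Classification).** *Consider two weighted MLPs with the same input and output dimensions and the same activation from (6). Their depths, widths, masses, weights and base rates are arbitrary. Suppose both are live by step $t_0$. Let $M$ be their total number of hidden neurons, and put $T=t_0+M+1$. Train both by (3) with the same data and momentum. The following are equivalent.*

*(a) They compute the same function at steps $0,\dots,T$ for a set of data sequences $(\xi_t,y_t)_{t<T}$ of positive Lebesgue measure.*

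*(b) They compute the same function at every step for every data sequence.*

*(c) They have the same depth and base rates, and they are lifts of one weighted MLP, after flips in the tanh case.*

The proof is in Appendix C. It groups neurons whose preactivations agree up to sign throughout training. An argument with complex poles shows that different groups cannot cancel. This yields the row condition in (5). Comparing one further training step yields the column condition, the masses and the rates.

### 3.2 Consequences for upscaling

The following results are proved in Appendix D. The activation is always one of (6). An MLP has *distinct neurons* if, in each hidden layer, the rows of the incoming weight matrix are pairwise distinct, and distinct up to sign in the tanh case.

**Corollary 3.3 (Integer ratios and μP are forced).** *Consider a live ordinary MLP with distinct neurons, widths $n_\ell$, weights $V^{(\ell)},b^{(\ell)}$ and SGD learning rates $\eta_\ell,\eta^b_\ell$. A second live ordinary MLP with layer-wise learning rates is dynamically equivalent to it if and only if all of the following hold.*

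1. *It has the same depth, and its widths are $N_\ell=k_\ell n_\ell$ with $k_\ell\in\mathbb N$.*
2. *Its learning rates are $k_\ell k_{\ell-1}^{-1}\eta_\ell$ for weights and $k_\ell\eta_\ell^b$ for biases.*
3. *After reordering its hidden neurons, and flips in the tanh case,*
$$V^{\uparrow(\ell)}=k_{\ell-1}^{-1}V^{(\ell)}\otimes\mathbf 1_{k_\ell}\mathbf 1_{k_{\ell-1}}^\top+Z^{(\ell)},\qquad b^{\uparrow(\ell)}=b^{(\ell)}\otimes\mathbf 1_{k_\ell},$$
*where each $k_\ell\times k_{\ell-1}$ block of $Z^{(\ell)}$ has zero row and column sums.*

Write $\mathcal Z$ for the space of these perturbations $(Z^{(\ell)})_\ell$. Its dimension is $\sum_\ell(N_\ell-n_\ell)(N_{\ell-1}-n_{\ell-1})$.

**Corollary 3.4 (Which noise breaks equivalence).** *Suppose the base model above is live by step $0$. Duplicate it, use the learning rates in item 2, and add centered Gaussian noise whose support is a linear subspace $S$. If $S\subseteq\mathcal Z$, the result is dynamically equivalent to the base model. Otherwise, almost surely and for almost every data sequence, the two functions differ at some step $t\le M+1$.*

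The second case includes noise with zero block row sums but nonzero column sums, which leaves the initial function unchanged.

**Corollary 3.5 (Adam).** *Consider two weighted MLPs as in Theorem 3.2, live by step $0$. Train them by Adam on normalized gradients, with common $\beta_1,\beta_2$ and $\varepsilon>0$, multiplying all base rates by a common positive schedule. They agree at every step for all data and all schedules if and only if (c) holds.*

**Proposition 3.6 (A linear horizon is necessary).** *For every $q\ge3$ there are two MLPs of depth $3$, live by step $0$ and with $M=8q$, that are not dynamically equivalent but agree on all data at all steps $t\le M/16-3/2$.*

## 4 Conclusions and limitations

Lifts preserve training across general architectures and optimizers. For live MLPs with the activations (6), they are the only way to preserve the SGD trajectory. The μP learning rates, originally derived from an infinite-width limit (Yang and Hu, 2021), are thus also determined by an exact requirement at finite width.

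Some hypothesis on dead neurons and on the activation is needed, as two known constructions show (see, e.g., Hamaguchi, 2026). If $\phi(0)=0$, one can append a neuron with zero weights and bias. For ReLU, one can replace a neuron by two copies whose bias and incoming and outgoing weights are divided by $\sqrt2$. Both increase the width by one and preserve the SGD trajectory with unchanged ordinary learning rates.

The converse is proved only for MLPs with squared loss and no weight decay. We do not treat softplus, the error-function form of GELU, or other architectures. The theorem shows that inequivalent trajectories differ but does not bound the size of the difference. We make no claim about hyperparameter transfer and report no experiments.

## Appendix A. Related work

**Function-preserving widening.** Unequal numbers of copies appear in Net2Net (Chen et al., 2016). LEMON (Wang et al., 2024) splits outgoing weights unequally to break symmetry. Ma et al. (2026b) show that the row condition in (5) characterizes the widenings whose hidden neurons are copies of the base neurons, and they use the column condition for metanetworks. Theorem 3.2 concerns training and derives the copy structure from the outputs alone.

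**Invariance under training.** Joudaki et al. (2026) prove that equal block row and column sums define a set preserved by SGD, and they discuss Adam and modular architectures. Yu et al. (2026) observe that Muon does not separate copied neurons. Hamaguchi (2026) transports SGD along uniform duplication, and Ziyin et al. (2026) give conditions for equal dynamics of quadratic models. Theorem 2.4 combines the row and column conditions with the induction of Ma et al. (2026a). Viewing weights as operators between normalized spaces follows Yang et al. (2023).

**Converse results.** Zhao et al. (2025) treat the data as a control and classify the data-independent invariant manifolds of generic two-layer networks. We borrow that viewpoint, but compare two networks of arbitrary depth. Recovering a deep network from the complex singularities of its output is due to Fefferman (1994). Vlačić and Bölcskei (2021) developed the method without genericity assumptions. Lemmas C.1 and C.2 adapt it, and Fukumizu (1996) proved a related independence statement for one hidden layer. Such static results do not determine the column condition, the masses or the learning rates. We know of no earlier classification of dynamically equivalent deep nonlinear networks.

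**Equitable partitions.** Being lifts of one network is a weighted, layered form of having a common equitable partition. For graphs this is fractional isomorphism (Ramana et al., 1994). Boldi et al. (2026) use the related notion of a fibration to compress networks.

## Appendix B. Proof of Theorem 2.4

A *weighted program* starts from scalar inputs and from scalar, vector and matrix weights. It applies a finite list of instructions of three kinds:

- `Avg`: $c=\sum_i\mu_ix_i$.
- `MatMul`: $y=Wx$ or $y=W^*x$, for a matrix weight $W$.
- `OuterNonlin`: $y_{j_0}=\sum_{j_1,\dots,j_k}\mu_{j_1}\cdots\mu_{j_k}\,\psi(\mathbf x_{j_0};\dots;\mathbf x_{j_k};\mathbf c)$, where $k\ge0$, $\mathbf x$ lists earlier vectors on one axis, and $\mathbf c$ lists earlier scalars.

The outputs are results of `Avg`. Gradients are computed by backpropagation, with a fixed convention wherever $\psi$ is not differentiable.

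We use one observation repeatedly. If an array depends on each index $j$ only through $\nu(j)$, its weighted average over any set of indices is the duplicate of the corresponding base average. This follows from the condition on fibre masses.

*Forward pass.* In a lift, every computed scalar and vector is a duplicate. This follows by induction over the instructions, from the observation for `Avg` and `OuterNonlin` and from (5) for `MatMul`. Hence the outputs agree, and so do the derivatives of the loss with respect to them.

*Backward pass.* The instructions contribute to the normalized gradients as follows.

- `Avg` adds the constant vector $\nabla_c\mathbf 1$ to $\nabla_x$.
- The instruction $y=Wx$ adds $W^*\nabla_y$ to $\nabla_x$ and $((\nabla_y)_ix_j)_{ij}$ to $\nabla_W$. The case $y=W^*x$ is symmetric.
- `OuterNonlin` adds one term to $(\nabla_{\mathbf x})_i$ for each slot $a=0,\dots,k$. The term is the weighted average of $(\nabla_y)_{j_0}\partial_a\psi$ over all indices except $j_a=i$. It also adds the full average of $(\nabla_y)_{j_0}\partial_{\mathbf c}\psi$ to $\nabla_{\mathbf c}$.

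By reverse induction, the observation and (5), all normalized gradients are duplicates.

*Optimizer.* Each operation in Definition 2.3 sends duplicates to duplicates. This is immediate for operation 1. For operation 2 it follows from the observation and the surjectivity of $\nu$. For operation 3 it follows from $U^*U=I$. For operation 4, $U$ sends an eigenvector of $A$ to an eigenvector of $UAU^*$ with the same eigenvalue, so
$$F(UAU^*)\,UBU^*=UF(A)BU^*.$$

Suppose the claim holds through step $t$. Under either hypothesis of the theorem, every argument of $Q_t^\uparrow$ is a duplicate. Thus $Q_t^\uparrow$ is the duplicate of $Q_t$. The update preserves the lift relation and multiplies the remainder by $a_t$. ∎

## Appendix C. Proof of Theorem 3.2

Proposition 2.2 gives (c)⇒(b), and (b)⇒(a) is immediate. We prove (a)⇒(c).

### C.1 Separating poles

Each activation in (6) is meromorphic on $\mathbb C$. Both $\phi$ and $\phi'$ have pole set
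$$\Pi=\{z: p(z)\in \mathrm i\pi(2\mathbb Z+1)\},$$
which is closed, discrete and disjoint from $\mathbb R$.

**Lemma C.1.** *Let $\Omega\subseteq\mathbb C$ be a connected open set containing $\mathbb R$ and a punctured neighborhood of $\zeta_0\in\mathbb C\cup\{\infty\}$. Let $g_1,\dots,g_m$ be holomorphic on $\Omega$ and real on $\mathbb R$, with $g_j\not\equiv\pm g_1$ for $j\ge2$. Suppose that $y$ has a pole at $\zeta_0$ and that each $g_j-w_jy$ is holomorphic there, where the $w_j$ are real and $|w_1|=\max_j|w_j|>0$. Then there are points of $\Omega\setminus\{\zeta_0\}$ tending to $\zeta_0$ at which $g_1\in\Pi$ and $g_j\notin\Pi$ for all $j\ge2$.*

*Proof.* Put $G_j=p(g_j)/(\mathrm i\pi)$ and $\rho_j=(w_j/w_1)^{\deg p}\in[-1,1]$. Choose a local coordinate $\tau$ at $\zeta_0$ in which $G_1=\tau^{-n}$, with $n\ge1$. Since $G_j/G_1\to\rho_j$, the function $H_j=G_j-\rho_jG_1$ is a Laurent series in $\tau$ whose exponents all exceed $-n$.

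For large real $u$, consider the point $\tau=u^{-1/n}$. There
$$G_1=u,\qquad G_j=\rho_ju+E_j(u),\qquad\text{where }E_j(u)=H_j(u^{-1/n}).$$
For $j\ge2$, let $B_j$ be the set of large odd integers $u$ at which $G_j$ is an odd integer. It suffices to find infinitely many odd $u$ outside all the $B_j$.

Suppose $H_j$ is nonconstant. Its first nonconstant term gives $E_j'(u)=cu^{-a}(1+o(1))$ with $c\ne0$ and $a>0$. For each fixed integer $d\ge1$, the difference $E_j(u+d)-E_j(u)$ is therefore eventually nonzero and tends to zero. So $\rho_jd+E_j(u+d)-E_j(u)$ is eventually not an integer, and $u$ and $u+d$ cannot both lie in $B_j$. Hence $B_j$ has density zero.

Suppose $H_j$ is constant and $B_j$ is nonempty. Evaluating at an element of $B_j$ shows that $H_j$ is real. The identity $p(g_j)-\rho_jp(g_1)=\mathrm i\pi H_j$ extends to $\Omega$, and its left side is real on $\mathbb R$. So $H_j=0$. Since $p$ is odd and injective on $\mathbb R$, $|\rho_j|=1$ would force $g_j\equiv\pm g_1$. Thus $|\rho_j|<1$, and $\rho_ju$ is an odd integer for $u\in B_j$. It follows that $\rho_j$ is rational, with reduced denominator $q_j\ge2$ dividing every element of $B_j$.

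The integers $u\equiv1\pmod{2\prod q_j}$ are odd and avoid every set of the second kind. They have positive density, so infinitely many also avoid the sets of the first kind. ∎

### C.2 Independence within a layer

In this subsection the weights of both MLPs are fixed. Pool their hidden neurons layer by layer. Within a layer, put $i$ and $j$ in the same *class* if $h_i\equiv\pm h_j$ as functions of $\xi$. Choose a representative of each class $D$, call its preactivation $h_D$, and write $h_j=\epsilon_jh_D$ with $\epsilon_j=\pm1$.

Let $\mathcal A_\ell$ be the real algebra generated by $1$, the coordinates of $\xi$, and the functions $\phi(h_j),\phi'(h_j)$ for hidden neurons in layers at most $\ell$. Preactivations in layer $\ell$ belong to $\mathcal A_{\ell-1}$.

The activations satisfy $\phi(-z)=\chi(\phi(z)-e(z))$, where $(\chi,e(z))$ is $(-1,1)$, $(1,z)$ and $(-1,0)$ for the sigmoid, gated and tanh types. Put $\chi_j=1$ if $\epsilon_j=1$, and $\chi_j=\chi$ otherwise. Then, for $j\in D$,
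$$\chi_jx_j=\phi(h_D)-\mathbf 1\{\epsilon_j=-1\}\,e(h_D).\tag{7}$$
So each hidden or output neuron $i$ in a layer $\ell\ge2$ satisfies
$$h_i=\sum_Dw_{iD}\,\phi(h_D)+R_i,\qquad w_{iD}=\sum_{j\in D}\mu_j\chi_jW_{ij},\qquad R_i\in\mathcal A_{\ell-2}.\tag{8}$$
Here $D$ ranges over the classes of layer $\ell-1$, and $j$ ranges only over neurons in the same model as $i$. If all signs in layer $\ell-1$ are positive, then $R_i=b_i$.

We treat each input coordinate as a class shared by both models. For $\ell=1$, read (8) with $\xi_D$ in place of $\phi(h_D)$, $w_{iD}=W_{iD}$ and $R_i=b_i$.

**Lemma C.2.** *Suppose every hidden neuron $i$ has some $w_{iD}\ne0$. Let $\psi\in\{\phi,\phi'\}$, and let $C$ range over the classes of a hidden layer $\ell$. If*
$$q_0+\sum_Cq_C\,\psi(h_C)\equiv0\qquad\text{with }q_0,q_C\in\mathcal A_{\ell-1},$$
*then every $q_C\equiv0$.*

*Proof.* Suppose not. Choose a real $\xi^*$ at which every nonzero $q_C$ has a nonzero value and $h_D\ne\pm h_{D'}$ for distinct classes in each hidden layer. Choose a real direction $v$ that is orthogonal to no first-layer weight row. Restrict all functions to the line $\xi^*+\zeta v$.

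Set $\Omega_0=\mathbb C$. Obtain $\Omega_k$ from $\Omega_{k-1}$ by deleting the points where a preactivation of hidden layer $k$ lies in $\Pi$. The deleted set is closed and discrete in $\Omega_{k-1}$ and misses $\mathbb R$. Inductively, $\Omega_k$ is connected and open, and every element of $\mathcal A_k$ is holomorphic on $\Omega_k$ and meromorphic on $\Omega_{k-1}$.

*Claim.* For every nonempty set $\mathcal C$ of classes in hidden layer $k$, there are a class $C\in\mathcal C$ and a point $\zeta_0\in\mathbb C\cup\{\infty\}$ such that:

- every element of $\mathcal A_{k-1}$ is meromorphic at $\zeta_0$;
- there are points of $\Omega_{k-1}\setminus\{\zeta_0\}$ tending to $\zeta_0$ at which $h_C\in\Pi$ and $h_{C'}\notin\Pi$ for all other $C'\in\mathcal C$.

For $k=1$, apply Lemma C.1 with $\zeta_0=\infty$ and $y=\zeta$.

For $k>1$, write $w_{CD}$ for the coefficient in (8) of the representative of $C$. Let $\mathcal D$ be the nonempty set of classes $D$ with $w_{CD}\ne0$ for some $C\in\mathcal C$. The claim for $k-1$ gives $D\in\mathcal D$ and a point $\zeta_0\in\Omega_{k-2}$ at which $y=\phi(h_D)$ has a pole, while $\phi(h_{D'})$ is holomorphic for the other $D'\in\mathcal D$. By (8), $h_C-w_{CD}y$ is holomorphic at $\zeta_0$ for every $C\in\mathcal C$. A punctured neighborhood of $\zeta_0$ lies in $\Omega_{k-1}$. Lemma C.1, with $g_1=h_C$ for a class maximizing $|w_{CD}|$, completes the induction.

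Now apply the claim to $\mathcal C=\{C:q_C\not\equiv0\}$. The assumed relation extends meromorphically to $\Omega_{\ell-1}$. At each point supplied by the claim, $\psi(h_C)$ has a pole and all other terms are holomorphic, so $q_C$ vanishes there. These zeros accumulate at $\zeta_0$, where $q_C$ is meromorphic. Hence $q_C$ vanishes on the whole line, contradicting $q_C(\xi^*)\ne0$. ∎

### C.3 Reachable states

A *state* is a pair of weight configurations, one for each model. Run (2) and (3) in both models with a common, freely chosen sequence of *controls* $(\xi_u,r_u)$. Let $\mathcal R_t$ be the set of states reached after $t$ steps. Prepending a step with $r=0$ shows that $\mathcal R_t\subseteq\mathcal R_{t+1}$.

An analytic function of the state and of $(\xi,r)$ *vanishes at level $t$* if it is zero on $\mathcal R_t$ for all $(\xi,r)$. We use three facts.

**(F1)** Suppose finitely many functions do not vanish at level $t$. Then neither does their product, so nonvanishing factors can be cancelled. Also, the states at which all of them are nonzero functions of $(\xi,r)$ are dense in $\mathcal R_t$. Both statements hold because $\mathcal R_t$ is an analytic image of a Euclidean space.

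**(F2)** Let $\Gamma$ be the direction with entries $\gamma_\ell\delta_ix_j$ and $\gamma_\ell^b\delta_i$, using each model's own rates. If a linear function $\Lambda$ of the state vanishes at level $t+1$, then $\Lambda(\Gamma)$ vanishes at level $t$. Indeed, changing the last control from $(\xi,0)$ to $(\xi,r)$ changes the final state by $-\Gamma$.

**(F3)** Under (a), the difference $f-f'$ of the two outputs vanishes at level $T$. At each step $t\le T$, this difference is analytic in the data and zero on a set of positive measure, so it is zero for all data. The labels $y_u=f_u(\xi_u)-r_u$ then realize any sequence of controls in both models.

### C.4 Recovering the common network

Primes on outputs, rates, masses and backward signals refer to the second model.

**Step 1: stable classes.** At level $t$, put two hidden neurons of the same layer in one class if $h_i-h_j$ or $h_i+h_j$ vanishes at level $t$. These partitions become finer as $t$ grows, and each has at most $M$ classes. So there is an $s$ with $t_0+1\le s\le T-1$ for which the partitions at levels $s$ and $s+1$ coincide.

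Fix these classes and their signs at level $s+1$, choosing representatives in the first model whenever possible. For the tanh type, flip neurons so that all signs are positive. Formulas (7) and (8) hold on $\mathcal R_{s+1}$.

Let $m_D$ be the mass of $D$ in the first model, and let $m_D^-$ be the mass of its negatively signed neurons there. Put
$$X_D=m_D\phi(h_D)-m_D^-e(h_D),$$
and define $m'_D$ and $X'_D$ likewise. For an input coordinate, put $m_D=m_D'=1$ and $X_D=X_D'=\xi_D$. By (7), a neuron $i$ in layer $\ell$ of the first model satisfies
$$w_{iD}(\Gamma)=\gamma_\ell\,\delta_i\,X_D,\tag{9}$$
and the primed formula holds in the second model.

Suppose $D$ meets the model containing $i$. Neither $\delta_i$ nor that model's $X_D$ vanishes at level $s-1\ge t_0$. For $\delta_i$ this is liveness, or the identity $\delta^{(L)}=r$. For $X_D$ with $D$ hidden, note that $e$ is affine and $\phi$ is not, so $X_D$ is a nonzero analytic function of the nonconstant function $h_D$. By (F1) and (F2), $w_{iD}$ does not vanish at level $s$.

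Call a state *generic* if all of the following are nonzero functions of $(\xi,r)$ there:

- $h_C\pm h_{C'}$, for distinct classes in a hidden layer;
- $w_{iD}$, whenever $D$ meets the model containing $i$;
- $\delta_i$ and $\nabla_\xi h_i$, for hidden $i$.

By (F1), generic states are dense in both $\mathcal R_s$ and $\mathcal R_{s+1}$. At such a state our classes are those of Section C.2, and Lemma C.2 applies.

**Step 2: depth and rows.** Suppose the depths satisfy $L>L'$. At a generic state, each coordinate of $f'$ lies in $\mathcal A_{L-2}$. Then $f=f'$ and (8) contradict Lemma C.2 for layer $L-1$. By symmetry, $L=L'$.

Let the two copies of each output coordinate form a class, with positive signs. For $i,i'$ in any class $C$, the function $\epsilon_ih_i-\epsilon_{i'}h_{i'}$ vanishes at level $s+1$. Apply Lemma C.2 at generic states, or independence of the input coordinates if $\ell=1$. By density,
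$$\epsilon_iw_{iD}=\epsilon_{i'}w_{i'D}=:w_{CD}\qquad\text{on }\mathcal R_{s+1}.\tag{10}$$

The function $w_{iD}$ vanishes at level $s+1$ exactly when $D$ misses the model containing $i$. So if $C$ meets both models, (10) shows that every class in the layer below meets both. Starting from the outputs, we conclude that every class meets both models.

Apply (F2) and (9) to (10). After cancelling $X_D$, we find that at level $s$ the function $\epsilon_i\delta_i$ has a common value $\delta_C$ for all $i\in C$ in the first model. Likewise it has a common value $\delta'_C$ in the second. Comparing the two models gives
$$\gamma_\ell\,\delta_CX_D=\gamma'_\ell\,\delta'_CX'_D\qquad\text{at level }s.\tag{11}$$

**Step 3: signs and columns.** We prove the following by downward induction on $\ell=L,\dots,1$.

- (i) All signs in layer $\ell$ are positive.
- (ii) For each class $C$ in layer $\ell$, we have $m_C\delta_C=m'_C\delta'_C=:g_C$ at level $s$.
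- (iii) At generic states of $\mathcal R_s$, these functions $g_C$ of $(\xi,r)$ are linearly independent over $\mathcal A_{\ell-1}$.

For $\ell=L$, the $g_C$ are the coordinates of $r$, and all three statements hold. Assume them for some $\ell\ge2$.

Let $j$ belong to a class $D$ of layer $\ell-1$. Let $c_{Cj}$ be the weighted mean of $W_{ij}$ over those $i\in C$ in the same model as $j$. By (2), (i) and (ii),
$$\delta_j=\phi'(\epsilon_jh_D)\sum_Cc_{Cj}\,g_C.\tag{12}$$
If $j,k\in D$ lie in the same model, then $\epsilon_j\delta_j=\epsilon_k\delta_k$ by Step 2. At a generic state, (iii) lets us compare the coefficients of each $g_C$. Since $h_D$ takes all values in an interval, analyticity gives
$$\epsilon_jc_{Cj}\,\phi'(\epsilon_jz)=\epsilon_kc_{Ck}\,\phi'(\epsilon_kz)\qquad\text{for all }z\in\mathbb R.\tag{13}$$

*Opposite signs cannot occur within one model.* Suppose $\epsilon_j=1$ and $\epsilon_k=-1$.

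For the gated type, (13) reads $c_{Cj}\phi'=c_{Ck}(\phi'-1)$. As $\phi'$ is nonconstant, $c_{Cj}=0$ for every $C$. Then $\delta_j\equiv0$ by (12), contradicting genericity.

For the sigmoid type, $\phi'$ is even, so (13) gives $c_{Cj}+c_{Ck}=0$. By density this holds on $\mathcal R_s$. By (F2), $\delta_i(x_j+x_k)$ vanishes at level $s-1$ for $i\in C$ in that model. But $x_j+x_k=1$, and $\delta_i$ does not vanish at that level.

*Opposite signs cannot occur across the models.* The signs on $D$ are now positive in the first model, which contains the representative, and constant in the second. Suppose they are negative in the second. Substituting (ii) into (11) and cancelling $g_C$ gives
$$\frac{\gamma_\ell m_D}{m_C}\,\phi(h_D)=\frac{\gamma'_\ell m'_D}{m'_C}\,\bigl(\phi(h_D)-e(h_D)\bigr).$$
This is impossible, because $h_D$ is nonconstant and $\phi,e$ are linearly independent for the sigmoid and gated types. For the tanh type there are no negative signs. This proves (i) for layer $\ell-1$.

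Now (13) shows that $c_{Cj}$ is constant over $j\in D$ within each model. Computing the weighted mean of the block $C\times D$ by rows, using (10), and then by columns gives, on $\mathcal R_s$,
$$c_{Cj}=w_{CD}/m_D\ \text{ in the first model},\qquad c_{Cj}=w_{CD}/m'_D\ \text{ in the second}.\tag{14}$$
Substituting into (12) proves (ii):
$$m_D\delta_D=m'_D\delta'_D=\phi'(h_D)\sum_Cw_{CD}\,g_C.$$

Finally, suppose $\sum_Dq_Dg_D\equiv0$ at a generic state, with $q_D\in\mathcal A_{\ell-2}$. By (iii) for layer $\ell$, we have $\sum_Dq_Dw_{CD}\phi'(h_D)\equiv0$ for each $C$. Lemma C.2 gives $q_Dw_{CD}\equiv0$, and $w_{CD}\ne0$. This proves (iii) and completes the induction.

**Step 4: masses and rates.** All signs are positive, so (11) and (ii) give
$$\frac{m'_D}{m_D}=\frac{\gamma_\ell}{\gamma'_\ell}\cdot\frac{m'_C}{m_C}$$
for all classes $C$ in layer $\ell$ and $D$ in layer $\ell-1$. On the output layer, $m'_C=m_C$. If this equality holds on layer $\ell$, then $m'_D/m_D=\gamma_\ell/\gamma'_\ell$ for every $D$. The two models have the same total mass in layer $\ell-1$, so this ratio is one. By induction, all class masses agree and $\gamma_\ell=\gamma'_\ell$ for all $\ell$. Consequently $\delta_C=\delta'_C$.

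By (8) and (10), the bias has a common value $b_C$ on each class, throughout $\mathcal R_{s+1}$. Applying (F2) gives $\gamma^b_\ell\delta_C=\gamma^{b\,\prime}_\ell\delta_C$ at level $s$, so the bias rates agree too.

The initial state lies in $\mathcal R_s$. At that state, form the MLP whose neurons are the classes, with masses $m_C$, biases $b_C$ and weights $w_{CD}/m_D$. Equations (10) and (14) are the row and column conditions (5) for each model. Both models are therefore lifts of this MLP. ∎

## Appendix D. Proofs for Section 3.2

**Proof of Corollary 3.3.** Write both MLPs with uniform masses. By (4), items 1–3 say that the base rates agree and that the second model is a lift of the first, after flips. They are sufficient by Proposition 2.2.

Conversely, Theorem 3.2 makes both models lifts of a common MLP. We show that the maps $\nu$ from the first model are bijections. This holds on the input layer. If it holds on layer $\ell-1$, then (5) forces neurons in the same fibre of layer $\ell$ to have equal incoming rows. Since the neurons are distinct, each fibre is a singleton.

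So the second model is a lift of the first. Any flips of the first model can be undone by flipping the corresponding fibres of the second. Each fibre has mass $1/n_\ell$ and consists of neurons of mass $1/N_\ell$, so $N_\ell/n_\ell$ is an integer. ∎

**Proof of Corollary 3.4.** The case $S\subseteq\mathcal Z$ follows from Proposition 2.2. Let $\Theta^\uparrow$ be the duplicated model. It is live by step $0$, so by analyticity its perturbation is almost surely live by step $0$.

By Corollary 3.3, the equivalent live models lie in finitely many affine spaces, one for each choice of maps $\nu$ and flips. If the perturbed model is equivalent with positive probability, one of these spaces contains $\Theta^\uparrow+S$, and hence contains $\Theta^\uparrow$.

The base rows are distinct, and they are nonzero by liveness. Comparing block row means layer by layer therefore shows that $\Theta^\uparrow$ is a lift only along the original maps and with no flips. The space is thus $\Theta^\uparrow+\mathcal Z$, and $S\subseteq\mathcal Z$.

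If $S\not\subseteq\mathcal Z$, condition (b) of Theorem 3.2 therefore fails almost surely. So does (a), with $T=M+1$. ∎

**Proof of Corollary 3.5.** Condition (c) is sufficient by Theorem 2.4, since flips also commute with Adam.

For necessity, fix controls $(\xi_t,r_t)$ and $\tau>0$. Choose labels that make the common residual equal to $\tau r_t$, and use the schedule
$$\alpha_t=\frac{\varepsilon\,(1-\beta_1^{t+1})}{(1-\beta_1)\,\tau},\qquad t=0,1,\dots.$$
By induction on $t$, Adam's second moments are $O(\tau^2)$ as $\tau\to0$, and its iterates converge to those of (3) with controls $(\xi_t,r_t)$ and $\beta=\beta_1$. Hence the outputs agree on every $\mathcal R_t$. This gives (b) for SGD, and Theorem 3.2 gives (c). ∎

**Proof of Proposition 3.6.** Use scalar inputs and outputs, uniform masses, zero initial biases and equal base rates. Place the hidden neurons on the cycle $\mathbb Z/4q\mathbb Z$, with the even vertices in layer 1 and the odd vertices in layer 2. Let $W=W^{(2)}_0$ act by $(Wx)_i=x_{i-1}+x_{i+1}$, and set all output weights to one.

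The input weight $u_j$ is $2$ at two *marked* vertices and $1$ elsewhere. The marks are $\{0,2q\}$ in the first model and $\{0,2q-2\}$ in the second. Both models are live by step $0$, because $\phi$ and $\phi'$ are positive on $(0,\infty)$.

*The models are inequivalent.* The vector $v_j=u_j(u_j^2-1)/6$ is the indicator of the marks. The number $\langle v,(W^*W)^{q-1}v\rangle$ is unchanged by lifts and flips. It equals $1/(2q)$ times the number of walks of length $2q-2$ that start and end at marks. The closed walks contribute equally in the two models, but only the second has such a walk between distinct marks. So (c) fails, and Theorem 3.2 shows that the models are inequivalent.

*They agree for many steps.* Let $d(i)$ be the distance from $i$ to the nearest mark. Call a pair of vectors, one from each model and on the same layer, *$\rho$-local* if both equal $F(\min(d(i),\rho))$ for the same function $F$. Entrywise operations preserve locality, and two further properties hold.

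- If $\rho\le q-1$, the two vectors of a $\rho$-local pair have equal averages. Both cycles have two vertices at distance $0$ and four at each distance $1,\dots,q-2$, and the parity of the distance determines the layer.
- If $\rho\le q-2$, then $W$ and $W^*$ send $\rho$-local pairs to $(\rho+1)$-local pairs. A vertex at distance $d\le\rho$ has neighbors at distances $|d-1|$ and $d+1$. Any other vertex has both neighbors at distance at least $\rho$.

We claim that, for $2t+2\le q-1$, the scalar weights agree at step $t$, the vector weights are $(2t+1)$-local, and $W^{(2)}_t-W$ is a sum of outer products of $(2t+1)$-local pairs. We claim the same for the momentum sums. This holds at $t=0$.

Given the claim at step $t$, the pair $x^{(1)}$ is $(2t+1)$-local and $h^{(2)}$ is $(2t+2)$-local. So the outputs agree, and $\delta^{(2)}$ is $(2t+2)$-local. If step $t+1$ is also in range, then $\delta^{(1)}$ is $(2t+3)$-local, and (3) gives the claim at step $t+1$. The outputs therefore agree for all $t\le(q-3)/2=M/16-3/2$. ∎
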